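# Channels, Loss Spikes, and Cycles in Multi-Layer Perceptrons: No Learning Rate Is Small Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a small learning rate $\eta$ is expected to decrease the training error and, if it stays bounded, to settle at a point. We show that both expectations fail for all small $\eta$ in the two-neuron tanh model of Maleknia and Sato. At any positive noise level, with probability at least $1/2-o(1)$ over a large sample, a fixed open set of initial conditions is drawn into a channel where the spare neuron becomes linear. Gradient descent follows this channel beyond the stability threshold $2/\eta$. For all but a vanishing fraction of these initial conditions, it leaves at sharpness $(S+o(1))/\eta$, and the training error jumps to order $1/\eta$. The constant $S=3.389\ldots$ does not depend on the data or the initialization. The same datasets have an attracting cycle of period two for every small $\eta$.

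## 1. Introduction

Maleknia and Sato [1] study a noisy version of the Fukumizu–Amari model [2], in which two tanh neurons learn a one-neuron target. In their scenario, training passes a plateau and a near-optimal region, and almost every orbit then converges to an overfitting point. The convergence argument (their Proposition 3.2) takes $\eta$ so small that the training error decreases at every step. Small steps do give convergence when all gradient flow lines are bounded, by a theorem of Josz [3]. We ask how much of this survives without boundedness.

Our main result (Theorem 3.1) is a lower bound on the largest training error along an orbit, and the bound grows as $\eta$ decreases. It applies whenever the gradient flow turns one neuron into a linear function in a nondegenerate way. After about $\eta^{-3}$ steps, the error of a typical orbit rises to at least $c/\eta$. We determine this time to leading order. By then the sharpness, meaning the largest Hessian eigenvalue, has reached $(S+o(1))/\eta$, where
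$$
(S^2-1)\log(S-1)=S+S^2/2,\qquad S=3.389\ldots \tag{1}
$$
We also construct an attracting cycle of period two for every small $\eta$ (Theorem 3.2). In the model of [1], these results apply to asymptotically at least half of all datasets (Theorem 4.1).

The closest earlier work is by Martinelli et al. [4]. They describe channels to infinity formed by merging neurons, find that the sharpness diverges along them, and observe numerically that gradient descent stalls at sharpness $2/\eta$. Our channel is a one-neuron analogue of theirs. That tanh regression may have no minimizer is shown in [5]. The threshold $2/\eta$ is the edge of stability [6], whose self-stabilization is analysed in [7, 8]. Loss spikes are studied in [9, 10], and period-two orbits near a critical learning rate in [11, 12].

Delayed loss of stability is classical for analytic flows [13] and for slowly swept maps [14, 15, 16], and Itin [17] applies the resulting entry–exit relation to optimizers. Equation (1) is a relation of this type. In our system the sweep is produced by training, there are three time scales, and the orbit enters where the fast multiplier tends to $1$. We therefore prove the delay directly, together with a matching upper bound. To our knowledge, neither the constant $S$, nor the $1/\eta$ lower bound, nor the existence of stable cycles for all small $\eta$ was known for a fixed tanh regression problem.

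Section 2 fixes notation. Section 3 treats an arbitrary dataset with a channel, and Section 4 shows that observational noise creates one. Section 5 discusses limitations.

## 2. Preliminaries

### 2.1 Gradient descent for multi-layer perceptrons

We consider $f(x;\theta)=\sum_{j=1}^m v_j\tanh(w_jx)$ and data $(x_i,y_i)_{i=1}^n$ in $\mathbb R^2$. A function of $x$ is identified with its vector of values, and $\langle a,b\rangle=\frac1n\sum_i a_ib_i$. We assume $K=\langle x,x\rangle>0$. The training error is $L=\frac12\langle f-y,f-y\rangle$, and gradient descent is
$$
\theta_{t+1}=\Phi(\theta_t),\qquad \Phi(\theta)=\theta-\eta\nabla L(\theta).
$$
A prime denotes the value after one step, and $\Delta X=X'-X$. Throughout, $\eta$ is small, and constants, including those in $O(\cdot)$, are independent of $\eta$.

Write $\theta=(z,v,w)$, where $(v,w)$ is the last neuron. Let $g(z)$ be the output of the other neurons. With $u=vw$ and $\omega=w^2$,
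$$
L=G(z,u,\omega)=\tfrac12\langle r,r\rangle,\qquad r=g(z)+u\psi(\omega)-y,
$$
$$
\psi(\omega)=\frac{\tanh(\sqrt\omega\,x)}{\sqrt\omega}=x-\frac{\omega x^3}{3}+\cdots .
$$
The function $G$ is analytic across $\omega=0$.

### 2.2 Sharpness

Put $s=\eta Kv^2$ and $\phi=\tanh(wx)$. Then $L_{ww}=v^2\langle\phi_w,\phi_w\rangle+v\langle r,\phi_{ww}\rangle$. For bounded $z$ and $w$ we have $\phi_w=x+O(w^2)$, $\phi_{ww}=O(|w|)$ and $r=O(1+|u|)$. The other second derivatives of $L$ are $O(1+|v|)$. Hence, for $|s|\le5$,
$$
\eta L_{ww}=s+O(|sw^2|+\sqrt\eta),\qquad\text{all other entries of }\eta\nabla^2L\text{ are }O(\sqrt\eta). \tag{2}
$$
This also holds for complex parameters when $w$ is small and $z$ is near a fixed real point.

### 2.3 Delayed loss of stability

By (2), a step multiplies a small perturbation of $w$ by about $1-s$. We will see that $s^2$ grows linearly in time, so the accumulated logarithmic growth is proportional to
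$$
\Lambda(s)=\int_0^s2a\log|1-a|\,da=(s^2-1)\log|s-1|-s-s^2/2 .
$$
This function decreases on $[0,2]$ and then increases to infinity. Its only positive zero is the number $S$ in (1).

## 3. Generic Analysis

**Definition 1.** A **linear channel** is a local minimum $(z_*,u_*)$ of $G(\cdot,\cdot,0)$, with positive definite Hessian, at which $H=G_\omega(z_*,u_*,0)>0$.

**Definition 2.** Its **basin** $\mathcal B$ is the set of initial conditions whose gradient flow $\dot\theta=-\nabla L$ satisfies $(z,u,\omega)\to(z_*,u_*,0)$.

Since $G_\omega=u\langle r,\psi_\omega\rangle$, we have $u_*\ne0$. Thus $w\to0$ and $|v|\to\infty$ along these flow lines, and the last neuron tends to $u_*x$. The basin does not depend on $\eta$.

In this section we fix a dataset with a linear channel and set
$$
L_*=G(z_*,u_*,0),\qquad N=\frac1{8K^2u_*^2H\,\eta^3},\qquad \bar s_t=\sqrt{t/N}.
$$
Completing the square gives $G(z,u,0)=\ell(z)+\frac K2q^2$, where $q=u-U(z)$ and $U(z)=\langle x,y-g(z)\rangle/K$. After a rigid motion of $z$, we may assume that $z_*=0$ and that $A=\nabla^2\ell(0)$ is diagonal with positive entries.

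Let $e=v^{-2}$, so that $s=\eta K/e$ and $\omega=eu^2$. Define
$$
p=vL_w=G_u/e+2uG_\omega=Kq/e+\chi(z,u,e). \tag{3}
$$
Here $\chi$ is analytic near $(0,u_*,0)$, and $\chi(z,u,0)=\partial_u\big(u^2G_\omega(z,u,0)\big)$. With $k=u(2uG_\omega-p)$, one step of gradient descent is exactly
$$
v'=v(1+\eta e^2k),\qquad u'=(u-\eta p)(1+\eta e^2k),\qquad z'=z-\eta G_z. \tag{4}
$$

**Proposition 3.1.** *Fix $M\ge1$. For complex parameters with $|p|\le M$ and $(z,u-u_*,e)$ small, we have $u=U(z)+O(|e|)$ and*
$$
\Delta p=-s(p+P),\qquad \Delta z=-\eta(Az+Z),\qquad \Delta(s^2)=(1+W)/N. \tag{5}
$$
*The functions $P,Z,W$ are holomorphic in $(p,z,e,\eta)$, including at $e=0$ and $\eta=0$, and*
$$
P=O(|z|+|e|),\qquad Z=O(|z|^2+|e|),\qquad W=O(|p|+|z|+|e|). \tag{6}
$$

*Proof.* By the implicit function theorem, $Kq+e\chi=ep$ determines $u$ as a holomorphic function of $(z,e,ep)$, with $q=O(|e|)$. Since $G_z=\nabla\ell-Kq\nabla U+O(|e|)$, the equation for $z$ follows.

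Next, (4) gives $\Delta q=-\eta\,(p+O(|z|+|e|))$ and $\Delta\chi=O(\eta)$. By (3),
$$
e\,\Delta p=Kq'(1+\eta e^2k)^2-Kq+e\,\Delta\chi=K\Delta q+O(\eta|e|).
$$
This expression is holomorphic and vanishes at $\eta=0$. Dividing it by $\eta K$ gives the equation for $p$.

Finally, $\Delta(s^2)=\eta^2K^2e^{-2}\big((1+\eta e^2k)^4-1\big)$ and $k=2u_*^2H+O(|p|+|z|+|e|)$. ∎

The three time scales in (5) are $1$, $\eta^{-1}$ and $\eta^{-3}$. We first follow the orbit while $|s|<1$. Complex initial conditions are included because the main proof needs them.

**Proposition 3.2.** *The basin $\mathcal B$ is open and nonempty. Each of its points is the centre of a complex ball $\mathbb B$, independent of $\eta$, with the following property. There is a time $t_*=O(1/\eta)$ such that orbits from $\mathbb B$ are defined and uniformly bounded up to $t_*$. For $t_*\le t\le N/2$ they lie in the domain of Proposition 3.1 and satisfy*
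$$
|z_t|+|p_t|=O(|e_t|),\qquad s_t^2=t/N+O(\eta),\qquad \operatorname{Re}s_t>0 .
$$

*Proof.* Suppose that $p,z,e$ are small, $|\arg e|<\pi/8$ and $|s|\le1$. Then $|1-s|\le1-|s|/4$, $|W|\le1/2$ and $e/e'=1+O(\eta|e|^2)$. Thus (5) gives
$$
|z'/e'|\le(1-c\eta)|z/e|+C\eta,\qquad |p'/e'|\le(1-c|s|)|p/e|+C|s|(1+|z/e|). \tag{7}
$$
The increment of $e^{-2}$ is a positive multiple of $1+W$. It preserves the sector $|\arg e^{-2}|<\pi/4$ and increases $|e^{-2}|$.

Take $C_1=2C/c$, $C_2=2C(1+C_1)/c$ and a small $\hat e>0$. In the coordinates of Proposition 3.1, the open set
$$
\mathcal T=\{0<|e|<\hat e,\ |\arg e|<\pi/8,\ |z|<C_1|e|,\ |p|<C_2|e|\}
$$
is then forward invariant as long as $|s|\le1$.

The gradient flow obeys the differential versions of (5) and (7), obtained by dividing increments by $\eta$ and letting $\eta\to0$. A real flow line in $\mathcal T$ therefore stays there and has $e\to0$, so it belongs to $\mathcal B$.

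Conversely, along a flow line in $\mathcal B$ we have $\dot u=-p+o(1)$, $\dot z=o(1)$ and $\frac d{dt}(1/e)=-2uG_u=o(1)$. Differentiating (3) gives $\dot p=-(K/e)\big(p+o(1+|p|)\big)$. Hence $p\to0$, and the differential version of (7) shows that the line enters $\mathcal T$. So $\mathcal B$ is open and nonempty.

Euler's scheme converges uniformly on bounded time intervals. All orbits from a small complex ball about a point of $\mathcal B$ therefore lie in $\mathcal T$ at a common time $t_*=O(1/\eta)$, with $s_{t_*}=O(\eta)$. The last equation of (5) keeps $|s_t|<1$ up to time $N/2$ and gives $|s_t|^2\ge(t-t_*)/(2N)$. Consequently $N^{-1}\sum_{t_*\le t\le N/2}|e_t|=O(\eta)$. Since $W=O(|e|)$ on $\mathcal T$, summing that equation gives $s_t^2=t/N+O(\eta)$. ∎

Estimates of absolute values cannot continue past $s=2$. We replace them by a norm that penalizes oscillation. As in Borel–Laplace summation, sequences are written as superpositions of exponentials.

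Fix $S_-\in(2,S)$ and a small $\delta\in(0,1/2)$. Put
$$
t_0=\lceil\delta^2N\rceil,\qquad t_-=\lfloor S_-^2N\rfloor,\qquad \mu_t=|1-\bar s_t|+\delta,\qquad h_t=\prod_{t_0\le i<t}\mu_i .
$$
The sequence $h_t$ starts at $1$, decreases, and then increases. Moreover, $N^{-1}\log h_{t_-}$ converges to $\int_\delta^{S_-}2a\log(|1-a|+\delta)\,da$, which tends to $\Lambda(S_-)<0$ as $\delta\to0$. We fix $\delta$ so that this integral is negative. Then
$$
h_t\le1\qquad(t_0\le t\le t_-). \tag{8}
$$

Let $\kappa=1-\delta/16$ and $\Sigma=\{\rho\in\mathbb C:\kappa|1-\rho|\le1-|\rho|\}$. This set is convex and contains $[0,1]$. It is closed under multiplication because $|1-\rho\tilde\rho|\le|1-\rho|+|\rho||1-\tilde\rho|$.

For $t_0\le j\le t_-$ and $\rho\in\Sigma$, define an *atom* on the integer interval $[t_0,t_-]$ by
$$
E_{j,\rho}(t)=h_j\,\rho^{\,t-j}\,\mathbf 1_{t\ge j}\qquad(0^0=1).
$$
Sequences that start after $t_-$ are read as zero. Let $\|\cdot\|$ be the norm whose unit ball is the closed absolutely convex hull of the atoms.

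For $j\le l$ we have $E_{j,\rho}E_{l,\tilde\rho}=h_j\rho^{l-j}E_{l,\rho\tilde\rho}$. Together with (8), this gives
$$
\|1\|=1,\qquad\|XY\|\le\|X\|\,\|Y\|,\qquad \max_t|X_t|\le\|X\|\le\sum_t|X_t|/h_t . \tag{9}
$$
For $\gamma>0$, the number $(j/t)^\gamma$ is the mean of $\exp(-\lambda(t-j))$ when $\lambda$ has the Gamma distribution with shape $\gamma$ and rate $j$. So $(j/t)^\gamma E_{j,\rho}$ is an average of atoms, and
$$
\|(j/t)^\gamma E_{j,\rho}\|\le1,\qquad \|E_{j,\rho}/\bar s\|\le1/\bar s_j,\qquad\|1/\bar s\|\le1/\delta. \tag{10}
$$
We will also use
$$
|\Delta X_t|\le C\|X\|/N\qquad\text{when }|\bar s_t-1|\le1/10. \tag{11}
$$
It suffices to check this for atoms. If $j\le N/2$, the difference is at most $|\rho|^{t-j}(1-|\rho|)/\kappa\le C/N$. If $N/2<j\le t+1$, then $h_j\le\exp(-cN)$. For larger $j$ the difference vanishes.

**Proposition 3.3.** *Suppose that one of the following holds for $t_0\le t<t_-$:*

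1. *$\Delta Y_t=\bar s_t(X_t-Y_t)$;*
2. *$\Delta Y_t=\lambda(X_t-Y_t)$ with a constant $\lambda\in(0,1)$;*
3. *$\Delta(tY_t)=X_t$.*

*Then $\|Y\|\le C(|Y_{t_0}|+\|X\|)$, where $C$ depends only on $\delta$.*

*Proof.* By linearity and convexity, it suffices to treat $X=0$, and $X=E_{j,\rho}$ with $Y_{t_0}=0$.

*Equation 1.* Let $Y^{(j)}_t=h_j\mathbf 1_{t\ge j}\prod_{j\le i<t}(1-\bar s_i)$. Since $|1-\bar s_i|/\mu_i\le3/(3+\delta)$, the last bound in (9) gives $\|Y^{(j)}\|\le4/\delta$. This settles $X=0$.

Let $\mathcal S$ map $X$ to the solution with zero initial value. Its operator norm $\|\mathcal S\|$ is finite because the space is finite-dimensional. Take $E=E_{j,\rho}$.

Suppose first that $|1-\rho|\le\kappa\bar s_j$. The sequence $E-Y^{(j)}$ vanishes for $t\le j$ and solves the equation with forcing $E-(1-\rho)E/\bar s$. Hence
$$
\mathcal SE=E-Y^{(j)}+(1-\rho)\,\mathcal S(E/\bar s),
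$$
and (10) gives $\|\mathcal SE\|\le C+\kappa\|\mathcal S\|$.

Suppose instead that $|1-\rho|>\kappa\bar s_j$. Then $|\rho|\le1-\kappa^2\bar s_j\le\mu_j-\delta/2\le\kappa\mu_j$. We have
$$
E=E_{j,0}+(\rho/\mu_j)E_{j+1,\rho},\qquad \mathcal SE_{j,0}=(\bar s_j/\mu_j)Y^{(j+1)},
$$
so again $\|\mathcal SE\|\le C+\kappa\|\mathcal S\|$. Taking the supremum over atoms yields $\|\mathcal S\|\le C/(1-\kappa)$.

*Equation 2.* Put $\nu=1-\lambda$. The free solution is the atom $E_{t_0,\nu}$. The forced solution is $\lambda(E_{j,\rho}-E_{j,\nu})/(\rho-\nu)$, a polynomial in $\rho$. The disc of radius $(1-\kappa)\lambda/2$ about $\nu$ lies in $\Sigma$. For $\rho\in\Sigma$ outside the open disc, the solution has norm at most $4/(1-\kappa)$. The maximum principle gives the same bound inside.

*Equation 3.* The free solution is $t_0/t$. The forced solution is
$$
Y=\frac{1-j/t}{\mu_j}\int_0^1E_{j+1,\,1-a+a\rho}\,da .
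$$
By (10), their norms are at most $1$ and $2/\delta$. ∎

**Proposition 3.4.** *Orbits from $\mathbb B$ stay in the domain of Proposition 3.1 on $[t_0,t_-]$. Writing $s_t^2=\bar s_t^2(1+\sigma_t)$, we have $\|p\|+\|z\|+\|\sigma\|=O(\eta)$, uniformly on $\mathbb B$.*

*Proof.* The values at $t_0$ are $O(\eta)$ by Proposition 3.2. Given any sequences $p,z,\sigma$ of small norm, put $e=\eta K\bar s^{-1}(1+\sigma)^{-1/2}$. By (9) and (10), $\|e\|=O(\eta)$. Substituting into the power series of $P,Z,W$ and using (9), we see that (6) holds with norms in place of absolute values.

Define new sequences, with the orbit's initial values at $t_0$, by
$$
\Delta\tilde p=\bar s\,\big(p-(1+\sigma)^{1/2}(p+P)-\tilde p\big),\qquad \Delta\tilde z=-\eta(A\tilde z+Z),\qquad\Delta(t\tilde\sigma)=W .
$$
Proposition 3.3, applied coordinatewise, gives
$$
\|\tilde z\|\le C(\eta+\|z\|^2),\qquad \|\tilde p\|\le C(\eta+\|z\|+\|\sigma\|\|p\|),\qquad\|\tilde\sigma\|\le C(\eta+\|z\|+\|p\|).
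$$
Let $M_1=2C$, $M_2=C(2+M_1)$ and $M_3=C(1+M_1+M_2)$. For small $\eta$, this map preserves the set $\|z\|\le M_1\eta$, $\|p\|\le M_2\eta$, $\|\sigma\|\le M_3\eta$.

Iterate the map from zero. The new values at time $t+1$ depend only on the old values up to time $t$. By induction and (5), the $l$-th iterate agrees with the orbit at all times $t<t_0+l$. After finitely many iterations it equals the orbit. ∎

Once $p$ becomes large beyond the threshold, the oscillation grows until $w$ is of order one.

**Proposition 3.5.** *There are $M\ge1$ and $c_0>0$ with the following property. If a real point has $|z|\le1/2$, $|w|\le c_0$, $3.2\le s\le3.6$ and $|p|\ge M$, then within $O(\log(1/\eta))$ steps its orbit reaches a point with*
$$
|z|\le1,\qquad s\ge3,\qquad |w|>c_0. \tag{12}
$$
*At such a point $L\ge c/\eta$.*

*Proof.* On $\mathcal Q=\{|z|\le1,\ |w|\le c_0,\ 3\le s\le4\}$ we have
$$
L_w=v\big(Ku(1+O(w^2))+O(1)\big),\qquad |L_z|+|L_v|\le C(1+|u|).
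$$
For small $c_0$ it follows that $\eta|L_w|\le5c_0$ and $|u|\le C(1+\sqrt\eta\,|L_w|)$. Also, a step changes $z$ and $s$ by $O(\sqrt\eta)$. Integrating (2) along the step gives
$$
|L_w'|\ge(s-1-Cc_0^2-C\sqrt\eta)|L_w|-C\sqrt\eta\ \ge\ 1.9\,|L_w|-C\sqrt\eta .
$$
Initially $|L_w|\ge M\sqrt{\eta K}/2$. For large $M$, therefore, $|L_w|$ grows by a factor of at least $3/2$ at every step in $\mathcal Q$. The orbit leaves $\mathcal Q$ within $O(\log(1/\eta))$ steps.

During this time $z$ and $s$ change by $o(1)$, so (12) holds on exit. There $g(z)-y$ is bounded and $|v\tanh(wx_i)|\ge\sqrt{3/(\eta K)}\,\tanh(c_0|x_i|)$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let the dataset have a linear channel with basin $\mathcal B$, and let $\eta\to0$.*

*(i) For every $\theta_0\in\mathcal B$ and $S_-\in(2,S)$,*
$$
\eta\,\lambda_{\max}\big(\nabla^2L(\theta_t)\big)=\sqrt{t/N}+O(\sqrt\eta)\qquad(0\le t\le S_-^2N).
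$$
*On this interval $L(\theta_t)=O(1)$, and $L(\theta_t)=L_*+O(\eta)$ once $t\ge N/2$.*

*(ii) There is $c>0$, depending only on the dataset and the channel, with the following property. Draw $\theta_0$ from any fixed probability density on $\mathcal B$, and let $t_\eta$ be the first time at which $L(\theta_t)\ge c/\eta$. Then*
$$
t_\eta/N\longrightarrow S^2\qquad\text{in probability.}
$$

*Proof.* Propositions 3.2 and 3.4 show that $z,u,w$ are bounded and $s_t=\bar s_t+O(\sqrt\eta)$ for $t\le t_-$. From time $t_0$ on, $z$, $u-u_*$ and $\omega$ are $O(\eta)$. Since $sw^2=\eta Ku^2$, part (i) follows from (2). It also gives the lower bound on $t_\eta$.

For the upper bound, take a ball $\mathbb B$ from Proposition 3.2, with centre $\bar\theta$. Let $B$ be the concentric real ball with one fifth of its radius. Countably many such balls cover $\mathcal B$, so it suffices to treat Lebesgue measure on $B$. We take $\mathbb B$ so small that $v_{t_*}$ has constant sign on $B$. By (4), this sign persists while Proposition 3.1 applies.

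We show that orbits which stay in the channel too long expand volume exponentially.

*Step 1: the Jacobian up to time $t_-$.* Put $J_t(\theta_0)=\det D\Phi(\theta_t)$. By (2), $J_t=1-\bar s_t+O(\sqrt\eta)$ on $B$. Let $I=\{t:|1-\bar s_t|\le\eta^{1/4}\}$, a set of $O(\eta^{1/4}N)$ times. Comparison with an integral gives
$$
\sum_{t<t_-,\ t\notin I}\log|J_t|=N\big(\Lambda(S_-)+o(1)\big).
$$

For $t\in I$, the function $J_t$ may vanish, but it is holomorphic on $\mathbb B$ with $|J_t|\le1$. As a function of $(p,z,s)$, the difference $\det D\Phi-(1-s)$ is $O(\sqrt\eta)$ on a fixed complex neighbourhood of $(0,0,1)$. By Cauchy's estimate, so are its derivatives on a smaller neighbourhood.

Along the orbit, (5) gives $\Delta s=(1+o(1))/(2N)$, while (11) and Proposition 3.4 give $|\Delta p|+|\Delta z|=O(\eta/N)$. Hence
$$
J_t(\Phi(\bar\theta))-J_t(\bar\theta)=J_{t+1}(\bar\theta)-J_t(\bar\theta)=-\frac{1+o(1)}{2N}.
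$$
Since $\Phi(\bar\theta)\in B$, there is a point $\hat\theta\in B$ with $|J_t(\hat\theta)|\ge1/(5N)$.

If $F$ is holomorphic on the unit disc and $|F|\le1$, then
$$
\int_{-1/2}^{1/2}\log\frac1{|F(a)|}\,da\le C\log\frac1{|F(0)|}.
$$
Indeed, a Blaschke factor with its zero in $|a|\le3/4$ contributes $O(1)$ to the integral and at least $\log(4/3)$ to $\log(1/|F(0)|)$. Harnack's inequality applies to what remains after these factors are removed.

Apply this on each real line through $\hat\theta$ and integrate in polar coordinates. We obtain $\int_B\log(1/|J_t|)\le C\log N$ for $t\in I$. Since $|I|\log N=o(\eta^{1/8}N)$, Markov's inequality shows that, outside a subset of $B$ of measure $o(1)$,
$$
\sum_{t\in I}\log|J_t|\ge-\eta^{1/8}N. \tag{13}
$$

*Step 2: orbits that stay in the channel.* Take $M$ from Proposition 3.5. Let $S_+>S$ and $t_+=\lfloor S_+^2N\rfloor$. While $|p|\le M$, (5) gives $|\Delta(s^2)|\le C_M/N$ and keeps $z=O(\eta)$.

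Choose $S_+$ close to $S$, and then $S_-$ still closer. From $t_-$ until the earlier of $t_+$ and the first later time with $|p|>M$, inclusive, we then have
$$
3.2\le s\le3.6,\qquad z=O(\eta),\qquad u=u_*+O(\eta). \tag{14}
$$
We can also ensure that $\beta=\Lambda(S_-)+(S_+^2-S_-^2)\log2>0$.

Let $\Omega\subset B$ consist of the points that satisfy (13) and have $|p_t|\le M$ throughout $[t_-,t_+]$. On that interval $|J_t|\ge2$ by (2) and (14). Therefore
$$
|\det D\Phi^{t_+}|\ge\exp\big((\beta-o(1))N\big)\qquad\text{on }\Omega. \tag{15}
$$

*Step 3: counting preimages.* For $t<t_+$ outside $I$, the map $\Phi$ is injective on $\Phi^t(\Omega)$. To see this, join two points of that set by a segment. Either $s=O(\sqrt\eta)$ at both ends, or the two values of $v$ are comparable and have the same sign. In both cases $sw^2=O(\sqrt\eta)$ on the segment.

By (2), the mean of $D\Phi$ over the segment is $\operatorname{diag}(1,\dots,1,d)+O(\sqrt\eta)$. Here $d=1-\bar s_t$ if $t\le t_-$, and $d\le-2$ otherwise. This mean is invertible, so distinct points have distinct images.

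For $t\in I$ we use Khovanskii's theorem [18]. It bounds the number of nondegenerate real solutions of a square system that is polynomial in the unknowns and in finitely many exponentials of linear forms. The bound depends only on the degrees and on the numbers of unknowns and exponentials.

After clearing positive denominators, $\Phi(\theta)=\text{const}$ is such a system in $\theta$ and $\exp(2w_jx_i)$. By (15), $D\Phi$ is invertible on $\Phi^t(\Omega)$. Thus $\Phi$ is at most $C(n,m)$-to-one there.

Altogether, $\Phi^{t_+}$ has multiplicity at most $C(n,m)^{|I|}=\exp(o(N))$ on $\Omega$. By (14), its image has volume $O(\eta^{-1/2})$. The area formula and (15) give $|\Omega|\le\exp(-(\beta-o(1))N)$.

Outside a subset of $B$ of measure $o(1)$, therefore, $|p|$ exceeds $M$ at some time in $[t_-,t_+]$. By (14) and Proposition 3.5, $t_\eta\le t_++O(\log(1/\eta))$. Since $S_+$ can be arbitrarily close to $S$, part (ii) follows. ∎

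These orbits pass the threshold $s=2$ without stopping. There is nevertheless an attractor at the threshold.

**Theorem 3.2.** *Let the dataset have a linear channel. For every sufficiently small $\eta$, gradient descent has an exponentially attracting orbit of period two. Its two points satisfy*
$$
\eta Kv^2=2+O(\eta),\qquad z=z_*+O(\eta),\qquad vw=u_*\big(1\pm\sqrt{\eta H}\big)+O(\eta).
$$

*Proof.* Put $\varpi=\eta p=sq+\eta\chi$. Then $e=\eta K/s$ and $u=U(z)+(\varpi-\eta\chi)/s$ are analytic functions of $(\varpi,z,s,\eta)$ near $(0,0,2,0)$. By (4),
$$
\begin{aligned}
\varpi'&=(1-s)\varpi+\eta F,\\
z'&=z-\eta\big(\nabla\ell(z)-K\varpi\nabla U(z)/s+\eta Z_1\big),\\
s'&=s\big(1+e^2u(2\eta uG_\omega-\varpi)\big)^2,
\end{aligned}
$$
with $F$ and $Z_1$ analytic. At $z=0$ and $\eta=0$,
$$
F=-K|\nabla U(0)|^2\varpi+\chi(0,u_*+\varpi/s-\varpi,0)-\chi(0,u_*+\varpi/s,0).
$$
This vanishes at $\varpi=0$ for every $s$. The function $\chi(0,\cdot,0)$ is a cubic with leading coefficient $-\frac43K_4$, where $K_4=\langle x,x^3\rangle>0$. At $s=2$ we therefore get $F=c_1\varpi+\frac13K_4\varpi^3$ for a constant $c_1$.

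Let $\varepsilon=\sqrt\eta$ and substitute
$$
\varpi=\varepsilon a,\qquad s=2+c_1\varepsilon^2+\varepsilon^3\sigma,\qquad z=-\varepsilon^2A^{-1}Z_1(0,0,2,0)+\varepsilon^3\zeta .
$$
Then $u=u_*+\varepsilon a/2+\text{const}\cdot\varepsilon^2+O(\varepsilon^3)$. Taylor expansion gives, with constant scalars $c_i$ and vectors $b_i$,
$$
\begin{aligned}
a'&=-a+\varepsilon^3(c_2-\sigma a)+\varepsilon^4\big(\tfrac13K_4a^3+c_3a+b_1\!\cdot\zeta\big)+O(\varepsilon^5),\\
\sigma'&=\sigma-\varepsilon^2K^2u_*a+\varepsilon^3K^2(2u_*^2H-a^2/2)+\varepsilon^4c_4a+O(\varepsilon^5),\\
\zeta'&=\zeta+ab_2+\varepsilon^2(ab_3-A\zeta)+O(\varepsilon^3).
\end{aligned}
$$
The remainders are analytic, so they can be differentiated. The second iterate is
$$
\begin{aligned}
a''&=a+\varepsilon^3a\big[2\sigma+\varepsilon(c_5-\tfrac23K_4a^2)\big]+O(\varepsilon^5),\\
\sigma''&=\sigma+\varepsilon^3K^2(4u_*^2H-a^2)+O(\varepsilon^5),\\
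\zeta''&=\zeta-\varepsilon^2A(2\zeta+ab_2)+O(\varepsilon^3).
\end{aligned}
$$
Divide the three fixed-point equations by $\varepsilon^3$, $\varepsilon^3$ and $\varepsilon^2$. At $\varepsilon=0$ they have the nondegenerate solution $a=2|u_*|\sqrt H$, $\sigma=0$, $\zeta=-ab_2/2$. It persists by the implicit function theorem. Since $a'=-a+o(1)$, the orbit has period exactly two, and it has the stated location.

At this solution the square bracket is $O(\varepsilon^2)$. The derivative of the second iterate is therefore
$$
\mathrm{Id}+\varepsilon^2\begin{pmatrix}\varepsilon Q+O(\varepsilon^3)&O(\varepsilon^3)\\ O(1)&-2A+O(\varepsilon)\end{pmatrix},\qquad Q=\begin{pmatrix}-\frac43K_4a^2\varepsilon&2a\\-2K^2a&0\end{pmatrix}.
$$
All but two eigenvalues of the block matrix converge to those of $-2A$. They give multipliers inside the unit circle.

Eliminating the $\zeta$ component shows that each remaining eigenvalue is an eigenvalue of a matrix $\varepsilon Q+O(\varepsilon^3)$. The eigenvalues of $Q$ are uniformly separated complex conjugates with real part $-\frac23K_4a^2\varepsilon$. The corresponding multipliers have modulus $1-\frac23K_4a^2\varepsilon^4+O(\varepsilon^5)<1$. ∎

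## 4. Minimal model

Let $x_i\sim\mathcal N(0,1)$ and $y_i=T(x_i)+\xi_i$ with $\xi_i\sim\mathcal N(0,\tau^2)$, all draws being independent. The target has one neuron fewer than the network:
$$
T(x)=\sum_{j=1}^{m-1}v_j^\circ\tanh(w_j^\circ x),\qquad v_j^\circ\ne0,\quad 0<w_1^\circ<\dots<w_{m-1}^\circ .
$$
The minimal model of [1] is $m=2$ and $T=2\tanh x$. Let $z^\circ$ be the target's parameter, and let $R(\theta)=\mathbb E\,(f(x;\theta)-T(x))^2$ be the generalization error.

The functions $x$, $x^3$, $\tanh(w_j^\circ x)$ and $x\operatorname{sech}^2(w_j^\circ x)$ are linearly independent. Growth at infinity removes the first two from any relation. The poles nearest the origin then remove the others, starting from the largest $w_j^\circ$.

It follows that $\{(z^\circ,v,0):v\ne0\}$ is a curve of global minima of $R$ with positive definite transverse Hessian. It is a branch of the optimal region of [1]. Let $\mathcal B_\infty$ be the set of points that the gradient flow of $R$ carries to a point of this branch. By transverse nondegeneracy, $\mathcal B_\infty$ is an open neighbourhood of the branch, and the convergence is locally uniform. This set depends on neither the data nor $\eta$.

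**Theorem 4.1.** *Fix $\tau>0$ and a compact set $\mathcal K\subset\mathcal B_\infty$. With probability at least $1/2-o(1)$ as $n\to\infty$, the dataset has a linear channel whose basin contains $\mathcal K$.*

*Proof.* Write $\zeta=(z,u)$, $\zeta^\circ=(z^\circ,0)$ and $\varphi=\langle r,\psi_\omega\rangle$, so that $G_\omega=u\varphi$.

*Step 1: the channel.* For $\omega\ge0$ we have $|\partial_\omega^l\psi|\le C_l|x|^{2l+1}$. By the uniform law of large numbers, $G$, $\varphi$, $L$ and their derivatives converge locally uniformly to their expectations.

By linear independence, there are a ball $V$ about $\zeta^\circ$ and $\omega_0>0$ such that, with probability tending to one, $G(\cdot,\omega)$ is uniformly strongly convex on $V$ for $0\le\omega\le\omega_0$.

At $\zeta^\circ$ the residual is $-\xi$. Each $\langle\xi,\partial_\omega^l\psi\rangle$ is $O_P(n^{-1/2})$ uniformly on $[0,\omega_0]$, as one sees by integrating the next derivative. The minimizer on $V$ therefore satisfies $\zeta(\omega)=\zeta^\circ+O_P(n^{-1/2})$ uniformly.

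Let $\hat u(\omega)$ and $\hat\varphi(\omega)$ be the values of $u$ and $\varphi$ at this minimizer. We have
$$
\partial_\omega\zeta=-(\nabla^2_\zeta G)^{-1}\nabla_\zeta(u\varphi),\qquad \partial_\omega\varphi=u\langle\psi_\omega,\psi_\omega\rangle+\langle r,\psi_{\omega\omega}\rangle .
$$
So $\hat u$, $\hat\varphi$ and their derivatives are uniformly $O_P(n^{-1/2})$.

Let $\mathcal E$ be the span of $x$ and the components of $\nabla_zg(z^\circ)$ in Gaussian $L^2$. Linearizing the normal equations at $\omega=0$ gives
$$
\hat u(0)=\langle\xi,f_1\rangle+o_P(n^{-1/2}),\qquad\hat\varphi(0)=\langle\xi,f_2\rangle+o_P(n^{-1/2}).
$$
Here $f_1\in\mathcal E$ is the dual basis vector to $x$, and $f_2\ne0$ is the component of $x^3/3$ orthogonal to $\mathcal E$. Thus $\sqrt n\,(\hat u(0),\hat\varphi(0))$ converges in law to a pair of independent, centred, nondegenerate Gaussians. Their signs agree with probability $1/2$.

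Fix $\alpha>0$. By the derivative bounds, there are $\omega_1>0$ and $C_1$ such that, with probability at least $1/2-\alpha-o(1)$, both functions are nonzero and
$$
C_1^{-1}\le\hat u(\omega)/\hat\varphi(\omega)\le C_1\qquad(0\le\omega\le\omega_1). \tag{16}
$$
On this event $\zeta(0)$ is a linear channel. We work on it from now on, discarding further events of probability $o(1)$. The constants below do not depend on $n$.

*Step 2: trapping.* Along the gradient flow, $b=v^2-w^2$ satisfies $\dot b=4\omega G_\omega$. Choose $b_0>0$ such that $v^2>3b_0$ at all limits of points of $\mathcal K$ under the flow of $R$. For small $\varrho$, the region
$$
\mathcal D=\{|\zeta-\zeta^\circ|\le\varrho,\ b\ge b_0\}
$$
has $\omega\le\varrho^2/b_0\le\omega_1$. Put $d=|\zeta-\zeta(\omega)|$. Strong convexity gives, on $\mathcal D$,
$$
|\nabla L|\ge|(G_z,\ vG_u+2wG_\omega)|\ge cd-2|w||G_\omega|. \tag{17}
$$

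Suppose that $G_\omega\le0$ at a point of $\mathcal D$. Then $u$ or $\varphi$ vanishes somewhere between $\zeta(\omega)$ and $\zeta$. Both are Lipschitz, so $\min(|\hat u|,|\hat\varphi|)\le Cd$. By (16), $|u|+|\varphi|\le Cd$, and hence $|G_\omega|\le Cd^2$. For small $\varrho$, (17) now gives $|\nabla L|\ge cd/2$.

Therefore $\dot b\ge-C|\nabla L|^2$ throughout $\mathcal D$, which means that $b-CL$ is nondecreasing there. On $\mathcal D$ we also have
$$
c|\zeta-\zeta^\circ|^2-o_P(1)\le L-\tfrac12\langle\xi,\xi\rangle\le C|\zeta-\zeta^\circ|^2+o_P(1).
$$
Since $L$ decreases, there is a fixed $\varrho_1>0$ such that flow lines starting with $b\ge2b_0$ and $|\zeta-\zeta^\circ|\le\varrho_1$ never leave $\mathcal D$. The flow of $\mathbb EL=(R+\tau^2)/2$ brings $\mathcal K$ into the interior of this set in a fixed time. With probability tending to one, the flow of $L$ does too.

*Step 3: convergence.* There is no critical point of $L$ in $\mathcal D$. At one, $wG_u=0$ and $vG_u+2wG_\omega=0$ would force $G_u=0$ and $wG_\omega=0$. Together with $G_z=0$, this gives $\zeta=\zeta(\omega)$ and $\hat u\hat\varphi=0$, contrary to (16).

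A trapped flow line is therefore unbounded. Since $b-CL$ is monotone, $b\to\infty$ and $\omega\to0$. As $\int|\nabla L|^2\,dt<\infty$, (17) gives $\liminf d=0$. Monotonicity of $L$ then gives $L\to G(\zeta(0),0)$, and strong convexity gives $\zeta\to\zeta(0)$. Since $\alpha$ was arbitrary, the theorem follows. ∎

**Corollary 4.1.** *In the minimal model, fix $\tau>0$ and a closed ball $\mathcal K\subset\mathcal B_\infty$, for example a small ball about the optimal parameter $(v_1,w_1,v_2,w_2)=(2,1,1,0)$. With probability at least $1/2-o(1)$ as $n\to\infty$, the dataset has both of the following properties.*

1. *For some $c>0$, the fraction of $\theta_0\in\mathcal K$ with $\sup_tL(\theta_t)\ge c/\eta$ and $\sup_tR(\theta_t)\ge c/\eta$ tends to one as $\eta\to0$.*
2. *For every sufficiently small $\eta$, a nonempty open set of initial conditions has bounded orbits that do not converge.*

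*Proof.* Combine Theorems 3.1, 3.2 and 4.1. The proof of Theorem 3.1 produces a point satisfying (12). There $g(z)-T$ is a bounded function of $x$, so $R\ge c/\eta$ as well. ∎

The first property shows that taking $\eta$ small does not secure the descent inequality used for Proposition 3.2 of [1]. The second shows that its dichotomy between convergence and divergence cannot hold with one small $\eta$ for almost all initial conditions. It also rules out almost-everywhere convergence to an overfitting point, even among bounded orbits. We do not contradict the literal statement of that proposition, which allows a specially chosen $\eta$ for each initial condition.

## 5. Conclusion

Observational noise can turn a branch of the optimal region into the entrance of a linear channel. In such a channel, reducing the learning rate postpones the instability to time $S^2N$, of order $\eta^{-3}$, and raises the resulting error to order $1/\eta$. The channel also carries an attracting cycle for every small learning rate.

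Theorem 3.1 concerns full-batch descent in exact arithmetic. The oscillating mode is contracted exponentially in $N$ before it grows, so round-off or sampling noise should shorten the delay and lower the spike (compare [17]). The cycle is hyperbolic and therefore persists under sufficiently small smooth perturbations of the map. We have not determined whether an orbit reaches this cycle after its spike, or whether the same constant $S$ governs the merging-neuron channels of [4].
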